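# Tight Limits of Weight Tuning in Future-Dependent FTRL and Online Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Jiang, Li and Li showed that CFR and CFR+ belong to two families of algorithms, FD-FTRL and FD-OMD, which have one free weight per decision point and iteration. We determine what the best choice of weights achieves. On every tree of depth $D$ with at least two actions per decision point, the optimal regret with nondecreasing weights, however adaptive, is $\Theta(T^{D/(D+1)})$. If the weights may fall by $\nu\le1$ per iteration, it is $\Theta(\min\{T^{D/(D+1)},\sqrt{T/\nu^{D-1}}\})$. The usual square-root and AdaGrad schedules have linear regret once $D\ge2$, and FD-OMD with weights $\sqrt T$ fails to solve a fixed zero-sum game in self-play. With unrestricted weights, $J$ decision points and $n\ge3$ actions, the worst-case regret is $\Theta(\min\{T,J\sqrt{nT}\})$ for FD-FTRL, so no weights improve on the guarantee of CFR. For FD-OMD it is $\Theta(\min\{T,\sqrt{JnT}\})$.

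## 1 Introduction

Large zero-sum Extensive-Form Games (EFGs) are usually solved by letting two regret minimizers play each other. The standard choices are Counterfactual Regret Minimization (CFR) [1] and CFR+ [2]. With $J$ decision points and at most $n$ actions at each, both guarantee regret $O(J\sqrt{nT})$ after $T$ iterations.

Follow-the-Regularized-Leader (FTRL) and Online Mirror Descent (OMD) apply to the same problem through dilated regularizers [3]. Dilated entropy gives regret $O(\sqrt{T\log|\mathcal V|})$, where $\mathcal V$ is the set of reduced pure strategies [4]. Soleymani et al. [5] recently proved that, for large $T$, no algorithm does better on any tree.

The two approaches were first linked at single decision points [6, 7]. Liu et al. [8] linked them on the whole tree. They introduced Future-Dependent FTRL and OMD (FD-FTRL and FD-OMD), whose weights $\beta_j^t$ act as inverse step sizes, and recovered CFR and CFR+ from particular weights. They also found experimentally that other weights can be faster. Their $O(\sqrt T)$ bound assumes that $\|\beta_j^t\hat x_j^{t+1}\|_2$ never decreases, where $\hat x_j^{t+1}$ is a decision that has not yet been computed. A similar norm condition is central to [9].

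This leaves two questions. Can the assumption be replaced by the usual requirement that the weights do not decrease? And how much can any choice of weights gain over CFR? To our knowledge, the only lower bounds covering these families are those that hold for all algorithms [4, 5], and they answer neither question. We answer both, for worst-case regret:

- We find the optimal dependence on $T$ as a function of how fast the weights may decrease. Beyond depth one, $O(\sqrt T)$ regret requires weights that can fall by a constant in a single iteration.
- We find the optimal dependence on $J$ and $n$ over all weight rules. The two families differ by a factor of $\sqrt J$.
- We give a game in which the average strategies of FD-OMD with a large constant weight remain exploitable by a constant.

Several ideas have earlier roots. That a non-integrable response can be defeated by cycles goes back to Hart and Mas-Colell [10]. Our upper bounds use separation of timescales [11], heavy-path decomposition [12], and warm starting in the spirit of [13]. Lemma A.2 is a form of the main regret inequality of [8].

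## 2 Preliminaries

We follow the notation of [8]. The decision points form a tree $\mathcal J$ with root $o$. Point $j$ has $n_j$ actions, and $\mathcal C_{j,a}$ is the set of its children after action $a$. The *depth* $D$ is the largest number of decision points on a path, and $N=\sum_jn_j$.

### 2.1 Sequence-Form Strategies and Regret

A sequence-form strategy $x\in\mathcal X$ makes the local decision $\hat x_j$ at $j$. It plays to $j$ with probability $x[p_j]$, where $x[p_o]=1$ and $x[j,a]=x[p_j]\hat x_j[a]$.

As in [4], a loss $l$ is *admissible* if $\sum_{j,a}|l[j,a]|\,x[j,a]\le1$ for all $x\in\mathcal X$. This holds in every game with payoffs in $[-1,1]$. We write
$$\mathrm{Reg}^t(x)=\sum_{\tau=1}^t\langle l^\tau,x^\tau-x\rangle .$$
The *worst-case regret* is the supremum of $\max_x\mathrm{Reg}^T(x)$ over admissible sequences. It also bounds the regret at earlier times, since a sequence can be continued with zeros.

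Given a loss $l$ and real numbers $b_j$, put $g_j[a]=l[j,a]+\sum_{j'\in\mathcal C_{j,a}}b_{j'}$. Telescoping over the tree gives
$$b_o-\langle l,x\rangle=\sum_jx[p_j]\langle b_j\mathbf 1-g_j,\hat x_j\rangle.\tag{1}$$
The counterfactual losses are $\hat l^t_j[a]=l^t[j,a]+\sum_{j'\in\mathcal C_{j,a}}\langle\hat l^t_{j'},\hat x^t_{j'}\rangle$, and the instantaneous regrets are $\hat r_j^t=\langle\hat l_j^t,\hat x_j^t\rangle\mathbf 1-\hat l_j^t$. With $b_j=\langle\hat l_j^t,\hat x_j^t\rangle$, (1) becomes the known decomposition [8, Lemma 2.2]
$$\langle l^t,x^t-x\rangle=\sum_jx[p_j]\langle\hat r_j^t,\hat x_j\rangle.\tag{2}$$

### 2.2 Future-Dependent FTRL and OMD

Both algorithms dilate the local regularizer $\frac12\beta_j^t(\|\hat x_j\|_2^2+\|\hat x_j^{t+1}\|_2^2)$. Their local updates [8, Section 3.1] can be written as one recursion. Set $l^0=0$ and $Y_j^{-1}=0$. For $t\ge0$, compute bottom-up
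$$g_j^t[a]=l^t[j,a]+\sum_{j'\in\mathcal C_{j,a}}b^t_{j'},\qquad Z_j^t=Y_j^{t-1}+b_j^t\mathbf 1-g_j^t,\qquad Q_j^t=[Z_j^t]^+,\qquad \hat x_j^{t+1}=\frac{Q_j^t}{\beta_j^t}.\tag{3}$$
Here $b_j^t$ is the unique number for which $\|Q_j^t\|_1=\beta_j^t$. FD-FTRL keeps $Y_j^t=Z_j^t$, and FD-OMD keeps $Y_j^t=Q_j^t$.

Let $\lambda_j^t=\|Q_j^t\|_2^2$. Assumption 3.6 of [8] says that $\lambda_j^t$ is nondecreasing. One may prescribe $\lambda_j^t$ and solve for $b_j^t$ and $\beta_j^t$, which gives the implementations FD-FTRL(R) and FD-OMD(R) of [8].

**Definition 2.1.** A *weight rule* gives each $\beta_j^t>0$ as a deterministic function of the tree, $T$, and $l^1,\dots,l^t$. It is *$\nu$-monotone* if $\beta_j^t\ge\beta_j^{t-1}-\nu$ always holds.

A rule sees $l^t$ before choosing $\beta^t$, so rules that depend on $\hat x^{t+1}$ are included.

## 3 Lower-Bound Analysis and its Applications

While a decision is fully mixed and its weight is fixed, (3) sends the *unweighted* mean of the local losses to the parent. The parent then learns nothing about what the child plays.

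**Example 3.1.** The root either stops, or continues to a child with two actions. Both weights equal an even integer $\beta$. Let stopping have cumulative loss $w\in[0,\beta]$, and let the child's actions have cumulative losses $(z,-z)$ with $z\in[0,\beta/2]$. In both algorithms the child plays $(\frac12-\frac z\beta,\frac12+\frac z\beta)$, and the root continues with probability $\frac14+\frac w{2\beta}$, regardless of $z$. Move $(z,w)$ in unit steps around the rectangle
$$(0,0)\to(\beta/2,0)\to(\beta/2,\beta)\to(0,\beta)\to(0,0).$$
In these $3\beta$ iterations every fixed strategy loses $0$ and the algorithm loses $\beta/8+1$. Repeating the loop gives linear regret.

A rule can weaken this attack by making the parent much slower than the child, or by moving its weights in response to the losses. The next theorem gives the value of both defenses up to constants.

### 3.1 Dependence on the Horizon

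**Theorem 3.2.** *Fix a tree of depth $D$ with $n_j\ge2$ for all $j$, and let $\nu\in[0,1]$. For each of FD-FTRL and FD-OMD, the optimal worst-case regret over $\nu$-monotone rules is*
$$\Theta\Big(\min\Big\{T^{\frac D{D+1}},\ \sqrt{T/\nu^{D-1}}\Big\}\Big).$$
*The constants depend only on the tree. For $\nu=0$ the expression means $\Theta(T^{D/(D+1)})$.*

Appendix B contains the proof. Its adversary forces three conditions on a rule with regret $R$:

- every weight is $O(R)$;
- every weight is $\Omega(T/R)$;
- a child's weight is $O(R/T+\nu)$ times its parent's.

Multiplying along a longest path gives the lower bound. The first term of the minimum is attained by constant weights that shrink geometrically with depth. The second is attained by $\beta_j^t=1+w_jx^t[p_j]$, which follows the player's own reach probability.

**Corollary 3.3.** *On such a tree with $D\ge2$, both algorithms have worst-case regret $\Omega(T)$ under each of the rules*
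$$\beta_j^t=w_j\sqrt T,\qquad\beta_j^t=w_j\sqrt{t+1},\qquad\beta_j^t=\Big(\epsilon+\sum_{\tau=1}^t\|\hat r_j^\tau\|_2^2\Big)^{1/2},$$
*for any fixed $w_j,\epsilon>0$.*

These are the three kinds of schedule proposed in [8], conditionally on Assumption 3.6. The assumption therefore cannot be dropped for any of them.

### 3.2 Dependence on the Size of the Tree

We now allow all weight rules.

**Theorem 3.4.** *Let $J\ge1$, $n\ge3$ and $T\ge2$. Take the optimal worst-case regret over all weight rules, and maximize it over trees with at most $J$ decision points and at most $n$ actions at each. Up to absolute constants, the result is*
$$\min\{T,\ J\sqrt{nT}\}\quad\text{for FD-FTRL},\qquad\min\{T,\ \sqrt{JnT}\}\quad\text{for FD-OMD}.$$
*Moreover, on every tree some rule gives FD-OMD regret at most $2+4\sqrt{NT}$.*

We prove this in Appendix C. It has two consequences.

- The classical guarantee of CFR is optimal in the whole FD-FTRL family. The hard tree has at most $Jn$ reduced pure strategies. To guarantee a small average regret $\varepsilon$ on it, FD-FTRL needs $\Omega(J^2n/\varepsilon^2)$ iterations, while dilated entropy needs $O(\log(Jn)/\varepsilon^2)$.
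- The bounds of [8] are the same for the two families, but FD-OMD can do better by a factor of $\sqrt J$, and by no more. The optimal rule is FD-OMD(R) with constant $\lambda_j^t$ for $t\ge1$ and very large initial weights at the bottom of the tree.

## 4 Self-Play Investigation

The failure in Example 3.1 does not require an adversary. Consider the following zero-sum game.

1. Player 2 secretly picks $\sigma\in\{\pm1\}$.
2. Player 1 either stops and loses $-\frac38\sigma$, or continues.
3. If Player 1 continues, chance shows one of 40 equally likely signals. Player 1 then picks $\sigma'\in\{\pm1\}$ and loses $(\sigma'-\frac78)\sigma$.

**Theorem 4.1.** *There is a constant $\beta_0$ with the following property. Let both players run FD-OMD in this game with all weights equal to $\beta\ge\beta_0$. For every $T\ge\beta_0\beta$, the average strategies have exploitability at least $1/40$. This holds for simultaneous and alternating updates, and for uniform and linear averaging.*

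In particular, the choice $\beta=\Theta(\sqrt T)$ does not converge. The proof, in Appendix D, exhibits a periodic orbit whose average is not an equilibrium. The experiments of [8] prescribe $\lambda$ rather than $\beta$, so they are not contradicted. The theorem shows that the difference between the two parameterizations can decide convergence.

## 5 Conclusions and Future Work

CFR and CFR+ rely on weights that move down as well as up. With nondecreasing weights the best regret is $\Theta(T^{D/(D+1)})$. With unrestricted weights, FD-FTRL cannot improve the worst-case guarantee of CFR, while FD-OMD improves it by a factor of order $\sqrt J$.

Our lower bounds concern deterministic rules. Theorem 3.4 is a worst case over trees with $n\ge3$, and a tree-by-tree version is open. We also have no self-play lower bound for FD-FTRL.

## A Basic Estimates

In Appendices A and B, the positive constants $c,C$ and the notation $O(\cdot)$ depend only on the tree, and losses have entries $O(1)$. Unmarked norms are Euclidean. All statements cover both algorithms, for which $Z\le Y\le Q=[Y]^+$. For $t\ge1$ put $\Delta^t=\sum_j|\beta_j^t-\beta_j^{t-1}|$.

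**Lemma A.1.**

(a) $|b_j^t|\le\|g_j^t\|_\infty+|\beta_j^t-\beta_j^{t-1}|$.

(b) $\|g_j^t\|\le C(1+\sum_i|\beta_i^t-\beta_i^{t-1}|)$, *where $i$ ranges over the strict descendants of $j$. Also,*
$$\|Q_j^t-Q_j^{t-1}\|\le C(1+\Delta^t),\qquad\|\hat x_j^{t+1}-\hat x_j^t\|\le C(1+\Delta^t)/\beta_j^t.$$

(c) *If $\hat x_j^t$ and $\hat x_j^{t+1}$ are fully mixed, then* $Q_j^t-Q_j^{t-1}=b_j^t\mathbf 1-g_j^t$ *and* $n_jb_j^t=\langle g_j^t,\mathbf 1\rangle+\beta_j^t-\beta_j^{t-1}$.

*Proof.* The function $\phi(z)=\|[Y_j^{t-1}+z\mathbf 1]^+\|_1$ is nondecreasing, has slope at least 1 where it is positive, and has $\phi(0)=\beta_j^{t-1}$. Since $\phi(b_j^t-\|g_j^t\|_\infty)\le\beta_j^t\le\phi(b_j^t+\|g_j^t\|_\infty)$, (a) follows.

Applying (a) bottom-up bounds $g_j^t$ and $b_j^t$, and hence $Q_j^t-Q_j^{t-1}$. The last bound in (b) follows from
$$\beta_j^t(\hat x_j^{t+1}-\hat x_j^t)=Q_j^t-Q_j^{t-1}-(\beta_j^t-\beta_j^{t-1})\hat x_j^t .$$
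In case (c) no coordinate is truncated, and we sum the coordinates. ∎

**Lemma A.2.** *Let $S_j^t=\langle Q_j^{t-1}+\hat r_j^t-Q_j^t,\hat x_j^{t+1}\rangle$. Then*
$$2\beta_j^tS_j^t\le\|\hat r_j^t\|^2+\lambda_j^{t-1}-\lambda_j^t.\tag{4}$$
*For $x\in\mathcal X$ and $0\le t_0\le T$,*
$$\sum_{t=t_0+1}^T\langle l^t,x^t-x\rangle\le\sum_jx[p_j]\langle Q_j^T-Y_j^{t_0},\hat x_j\rangle+\sum_{t=t_0+1}^T\sum_jx^{t+1}[p_j]S_j^t.\tag{5}$$
*If $t_0=0$, the terms $Y_j^0$ may be omitted.*

*Proof.* We have $2\beta_j^tS_j^t\le\|Q_j^{t-1}+\hat r_j^t\|^2-\|Q_j^t\|^2$ and $\langle Q_j^{t-1},\hat r_j^t\rangle=0$, which gives (4). For (5), write
$$\langle l^t,x^t-x\rangle=\langle l^t,x^t-x^{t+1}\rangle+\big(\langle l^t,x^{t+1}\rangle-b_o^t\big)+\big(b_o^t-\langle l^t,x\rangle\big).$$
Apply (2) to the first term and (1) to the others. On the support of $\hat x_j^{t+1}$ we have $b_j^t\mathbf 1-g_j^t\ge Q_j^t-Q_j^{t-1}$, so the first two terms total at most $\sum_jx^{t+1}[p_j]S_j^t$. In the third, $b_j^t\mathbf 1-g_j^t\le Y_j^t-Y_j^{t-1}$, which telescopes in $t$.

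Finally, every $b_j^0$ is positive by bottom-up induction. So (1) gives $\sum_jx[p_j]\langle Y_j^0,\hat x_j\rangle\ge b_o^0>0$. ∎

## B Proofs for Theorem 3.2 and Corollary 3.3

### B.1 Upper Bounds

Let $d(j)\in\{1,\dots,D\}$ be the level of $j$, with $d(o)=1$. Changing one factor of a product at a time gives
$$|x^{t+1}[p_j]-x^t[p_j]|\le\sum_{k\text{ strict ancestor of }j}x^t[p_k]\,\|\hat x_k^{t+1}-\hat x_k^t\|.\tag{6}$$

*Constant weights.* Take $\beta_j=T^{(D+1-d(j))/(D+1)}$. If $j$ has parent $k$, then (6) is at most $C/\beta_k$ by Lemma A.1(b). For the root it is zero. Since $0\le\lambda_j^t\le\beta_j^2$, summation by parts gives
$$\sum_tx^{t+1}[p_j]\frac{\lambda_j^{t-1}-\lambda_j^t}{\beta_j}\le\beta_j\Big(1+\sum_t|x^{t+1}[p_j]-x^t[p_j]|\Big)\le CT^{D/(D+1)}.$$
The other terms from (4) and (5) total $O(\sum_j(\beta_j+T/\beta_j))=O(T^{D/(D+1)})$.

*Reach weights.* Let $\nu>0$. For a constant $C_0\ge1$ chosen below, put
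$$w_j=\sqrt{T\nu^{D-1}}\,(C_0/\nu)^{D-d(j)},\qquad\beta_j^t=1+w_jx^t[p_j]\quad(t\ge1).$$
The strategy $x^1$ is continuous in $\beta^0$. By Brouwer's theorem on $\prod_j[1,1+w_j]$, we can choose $\beta^0$ so that $\beta^1=\beta^0$.

Suppose $|\beta_j^t-\beta_j^{t-1}|\le\nu$ for all $j$. Then $\Delta^t\le|\mathcal J|$. If $j$ has parent $k$, Lemma A.1(b) bounds (6) by $C/w_k$, with $C$ independent of $C_0$. Take $C_0\ge C$, so that this is at most $\nu/w_j$. Then $|\beta_j^{t+1}-\beta_j^t|\le\nu$, and by induction the rule is $\nu$-monotone.

It follows that $|S_j^t|\le C$ and $x^{t+1}[p_j]=\beta_j^t/w_j+O(1/w_j)$. Hence (4) telescopes to give
$$\sum_tx^{t+1}[p_j]S_j^t\le(CT+\lambda_j^0)/w_j .$$
By (5), the regret is $O(\sum_j(1+w_j+T/w_j))=O(\sqrt{T/\nu^{D-1}})$.

### B.2 The Adversary

In each round the adversary sees $x^t$, picks vectors $u_j$ with $\|u_j\|\le1$, and plays
$$l^t[j,a]=u_j[a]-\sum_{j'\in\mathcal C_{j,a}}\langle u_{j'},\hat x^t_{j'}\rangle .$$
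Then $\hat l_j^t=u_j$. Any $u_j$ that we do not specify is zero. Rules are deterministic, so this interaction defines a fixed loss sequence.

These losses become admissible after division by a constant. Scaling all losses and weights by one factor preserves the strategies and scales the regret and $\nu$ by that factor. It therefore suffices to bound $R$ from below for a $\nu$-monotone rule whose regret on all such sequences is at most $R$.

Random signs on one root action give the classical bound $R\ge c\sqrt T$. So we may assume $R\ge1$ and $D\ge2$. We may also assume
$$\omega:=R/T+\nu\le\omega_0$$
for a small constant $\omega_0\le1$, chosen last. Otherwise either $R\ge cT$, or $\nu\ge c$ and the classical bound suffices.

By (3),
$$g_j^t[a]=u_j[a]+\sum_{j'\in\mathcal C_{j,a}}\big(b^t_{j'}-\langle u_{j'},\hat x^t_{j'}\rangle\big).\tag{7}$$
If $u$ vanishes on the subtree rooted at $j'$, Lemma A.1(a) gives $b_{j'}^t=O(\Delta^t)$. Now suppose that $u$ vanishes strictly below $j$, that $u_j\perp\mathbf 1$, and that $\hat x_j^t,\hat x_j^{t+1}$ are fully mixed. Then Lemma A.1(c) gives
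$$b_j^t=O(\Delta^t),\qquad Q_j^t-Q_j^{t-1}=-u_j+O(\Delta^t).\tag{8}$$

Fix a strategy $x^*$ whose decisions are all fully mixed and non-uniform. Define $\zeta_j>0$ and a unit vector $e_j$ by $\zeta_je_j=\mathbf 1/n_j-\hat x_j^*$. Then $e_j\perp\mathbf 1$ and $\langle e_j,\hat x_j^*\rangle=-\zeta_j$. Put
$$W_j^t=Q_j^t-\beta_j^t\hat x_j^*=\beta_j^t(\hat x_j^{t+1}-\hat x_j^*),\qquad G^t=\mathrm{Reg}^t(x^*)\le R .$$
By (2), point $j$ adds $x^*[p_j]\langle u_j,\hat x_j^t-\hat x_j^*\rangle$ to $G$ in round $t$.

The *push* at $j$ is the unit vector in the direction of $\hat x_j^t-\hat x_j^*$, or $e_j$ if this difference is zero. It adds $x^*[p_j]\|\hat x_j^t-\hat x_j^*\|\ge0$. This is at least $c$ whenever $\hat x_j^t$ is not fully mixed.

### B.3 Small Regret Forces Small Weights

**Lemma B.1.** *There is $C_1\ge1$ such that, after any history with $t\le T-C_1R$ and $G^t\ge-R$, all weights satisfy $\beta_j^t\le C_1R$.*

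*Proof.* The function $\mathrm{Reg}^t$ is affine and at most $R$ on $\mathcal X$, and $x^*$ is in the relative interior. So $G^t\ge-R$ implies $\min_x\mathrm{Reg}^t(x)\ge-CR$. It is thus enough to prove the following statement, which we do bottom-up in $j$.

> For every $K\ge1$ there is $C(j,K)$ such that $\beta_j^t\le C(j,K)R$ after any history with $t\le T-C(j,K)R$ and $\min_x\mathrm{Reg}^t(x)\ge-KR$.

Take actions $a\ne a'$ at $j$ and consider this continuation. Let $u_j$ be minus the indicator of $a$ until the first $t_1\ge t$ with $\hat x_j^{t_1+1}[a]\ge\frac34$. Then do the same for $a'$, ending at $t_2$.

Each round of a stage adds at least $\frac14$ to the regret against a pure strategy that reaches $j$ and plays the favored action. Each round changes every $\mathrm{Reg}(x)$ by at most 1. Hence $t_1-t\le4(K+1)R$ and $t_2-t_1\le20(K+1)R$, and $\min_x\mathrm{Reg}^{t_2}(x)\ge-49KR$.

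For $C(j,K)$ large, the continuation fits in the horizon, and the induction hypothesis applies at $t_2$ to each strict descendant $i$. The total variation of $\beta_i$ on $[t,t_2]$ is then at most $\beta_i^{t_2}+2\nu(t_2-t)=O_K(R)$. By Lemma A.1(b), $\sum_{t<\tau\le t_2}\|g_j^\tau\|=O_K(R)$.

In both algorithms, $[Y_j[a']-Y_j[a]]^+$ grows by at most $2\|g_j^\tau\|$ in round $\tau$. It is zero at $t_1$ and at least $\beta_j^{t_2}/2$ at $t_2$. Therefore $\beta_j^t\le\beta_j^{t_2}+\nu(t_2-t)=O_K(R)$. ∎

### B.4 Two Kinds of Episodes

An *episode* is a block of consecutive rounds. Let $\ell$ be its length, $\Gamma$ the increase of $G$ during it, and $V$ the sum of $\Delta^t$ over it. Weights without a time index are taken at its start.

**Lemma B.2.** *There are constants $c_2,C_2,\delta_0>0$ such that the following hold after any history.*

(i) *Two rounds of pushing at $j$ give $\Gamma\ge0$. If $V\le c_2$, they give $\Gamma\ge c_2/(1+\beta_j)$.*

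(ii) *Let $j$ be a child of $k$, let $\delta\le\delta_0$, and suppose $\delta\beta_j\ge2$. The adversary has an episode with $1\le\ell\le2\delta\beta_j$ and*
$$\Gamma\ge c_2\,\delta\ell\,\frac{\beta_j}{\beta_j+\beta_k}-C_2\,\delta V.$$

*In every round of either episode, $u_j$ is a unit vector orthogonal to $\mathbf 1$.*

*Proof.* (i) If one of the two decisions is not fully mixed, then $\Gamma\ge c$. Otherwise, by (8), $W_j$ moves by at least $1-CV\ge\frac12$ between them. So $\|W_j\|\ge\frac14$ at one of the two decisions, where the weight is at most $\beta_j+1$.

(ii) If the decision at $j$ is farther than $\delta$ from $\hat x_j^*$, one push suffices. Otherwise let $m=\lfloor\delta\beta_j\rfloor\ge2$. Let $\kappa\le\frac12$ be a small constant fixed below, and take $\delta_0\le\kappa$. The constants in this proof do not depend on $\kappa$. The adversary plays:

- $m$ rounds with $u_j=e_j$ and with $u_k$ equal to $\kappa$ times the push at $k$;
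- then $m$ rounds with $u_j=-e_j$ and $u_k=0$.

It ends the episode as soon as the accumulated sum of $\Delta^t$ exceeds $\kappa m$.

Let $\xi_i$ be the decision at $j$ after $i$ rounds. While the accumulated sum is at most $\kappa m$, the weight at $j$ is at least $\beta_j/2$, and Lemma A.1(b) gives $\|\xi_i-\hat x_j^*\|\le C\delta$. For small $\delta_0$ these decisions are fully mixed. Every round played adds at least $-C\delta$ at $j$ and a nonnegative amount at $k$.

If $V>\kappa m$, then $\ell\le2V/\kappa$. So $\Gamma\ge-C\delta\ell\ge\delta\ell-2(C+1)\delta V/\kappa$, as required. Assume from now on that $V\le\kappa m$, so that $\ell=2m$.

*The child.* By (8),
$$\xi_i=\xi_0-\min\{i,2m-i\}\,e_j/\beta_j+O(V/\beta_j).$$
The contribution of $j$ is $x^*[p_j]$ times
$$\sum_{i=0}^{m-1}\langle e_j,\xi_i\rangle-\sum_{i=m}^{2m-1}\langle e_j,\xi_i\rangle=\frac m{\beta_j}+O\Big(\frac{mV}{\beta_j}\Big)\ge-C\delta V.$$

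*The parent.* Consider the $m$ decisions played at $k$ in the first half. If more than $\kappa m$ of them are not fully mixed, then $k$ contributes at least $c\kappa^2m$, which suffices.

Otherwise, let $a$ be the action leading to $j$, and let $a'\ne a$. Let $\varphi_i$ be the value of $W_k[a']-W_k[a]$ after $i$ rounds. In the first half, (7) and (8) give
$$g_k^t[a]=\zeta_j+O(\kappa+\Delta^t),\qquad g_k^t[a']=O(\kappa+\Delta^t).$$
By Lemma A.1(c), a step between two fully mixed decisions increases $\varphi$ by $\zeta_j+O(\kappa+\Delta^t)$. At most $2\kappa m$ steps between the $m$ decisions are not of this kind, and each changes $\varphi$ by $O(1+\Delta^t)$. Hence
$$\varphi_i=\varphi_0+\zeta_ji+O(\kappa m)\qquad(0\le i<m).$$
For every $\varphi_0$ we have $\sum_{i<m}|\varphi_0+\zeta_ji|\ge\zeta_j\lfloor m^2/4\rfloor\ge\zeta_jm^2/8$. Fix $\kappa$ so small that $\sum_{i<m}|\varphi_i|\ge\zeta_jm^2/16$.

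The weight at $k$ stays below $\beta_k+\beta_j$, so the pushes at $k$ contribute at least $c\kappa m^2/(\beta_k+\beta_j)$. Since $m\ge\delta\beta_j/2$, the claim follows. ∎

### B.5 Lower Bound

For a small constant $\delta_1\le\delta_0$, put
$$\eta=\frac{4R}T,\qquad\delta=\frac{\delta_1R}{\omega T}\le\delta_1,\qquad\text{so that}\quad\frac\eta\delta=\frac{4\omega}{\delta_1}.$$
We choose $\omega_0$ after $\delta_1$, so we may assume $\eta\le\delta$. While $t<T/2$, the adversary selects episodes as follows.

1. If some $j$ has $1+\beta_j\le c_2/(2\eta)$, it runs episode (i) at $j$.
2. Otherwise all weights are at least $c/\eta$, and so $\delta\beta_j\ge2$ for small $\omega_0$. If some child $j$ of a point $k$ has $c_2\delta\beta_j/(\beta_j+\beta_k)\ge\eta$, it runs episode (ii) there.
3. Otherwise it halts.

Enlarge $C_2$ to at least $2/c_2$. Then every episode that is run satisfies
$$\Gamma\ge\eta\ell-C_2\delta V.\tag{9}$$

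We claim that $G^t\ge\eta t-R/2$ at the end of every episode. This holds at $t=0$. Suppose it holds at the start of an episode. By Lemma B.1 the weights are then at most $C_1R$, so the episode ends by time $T/2+2C_1R\le T-C_1R$.

Episode (i) does not lower $G$. Episode (ii) lowers it by at most $4\ell\le8\delta_1C_1R\le R/2$, for small $\delta_1$. So Lemma B.1 applies at the end of the episode as well. By $\nu$-monotonicity,
$$\sum_{\tau\le t}\Delta^\tau\le|\mathcal J|(C_1R+2\nu T)\le C\omega T .$$
Summing (9) over all episodes so far gives $G^t\ge\eta t-C\delta_1R$. For small $\delta_1$ this proves the claim.

If time $T/2$ were reached, we would have $G^t\ge3R/2$, which is impossible. So the adversary halts. At that moment, for small $\omega_0$,
$$cT/R\le\beta_j\le C_1R\ \text{ for all }j,\qquad\beta_j\le C\omega\beta_k\ \text{ for every child }j\text{ of every }k.$$
Multiplying along a path with $D$ decision points gives
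$$T\le CR^2\max\{R/T,\nu\}^{D-1}.$$
Hence $R\ge cT^{D/(D+1)}$ or $R\ge c\sqrt{T/\nu^{D-1}}$. This proves Theorem 3.2. ∎

### B.6 Proof for Corollary 3.3

All three rules have $\nu=0$. Fix one child $j$ of a point $k$. Repeat Section B.5, using only episode (i) at $j$ and episode (ii) at this pair. Either $R\ge\omega_0T$, or the adversary halts with $\beta_j\le C(R/T)\beta_k$.

For the first two rules, $\beta_j/\beta_k=w_j/w_k$. For the third, every round has $\|\hat r_j^t\|\ge1$ and $\|\hat r_k^t\|\le C$, so $\beta_j/\beta_k\ge c$. In each case $R=\Omega(T)$. ∎

## C Proof for Theorem 3.4

Here $c>0$ is an absolute constant. The regret never exceeds $2T$.

### C.1 Upper Bounds

For an admissible loss define $\pi_j=\max_a\big(|l[j,a]|+\sum_{j'\in\mathcal C_{j,a}}\pi_{j'}\big)\le1$. Then $\|\hat r_j\|^2\le4n_j\pi_j$.

For FD-FTRL, prescribe $\lambda_j^t=4nT$. Since $\beta_j^t\ge\sqrt{\lambda_j^t}$, Lemma A.2 bounds the regret by $3J\sqrt{nT}$.

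For FD-OMD, let $N_j$ be the number of actions in the subtree rooted at $j$, and let $N_{j,a}=\sum_{j'\in\mathcal C_{j,a}}N_{j'}$. At each point that has children, call one maximizer of $N_{j,a}$ *heavy*. All other actions in the tree are *light*. Put $f_o=1$, and for $j'\in\mathcal C_{j,a}$ put
$$f_{j'}=f_j\frac{N_{j'}}{N_{j,a}}\ \ (a\text{ heavy}),\qquad f_{j'}=f_j\frac{N_{j'}}{2N_{j,a}}\ \ (a\text{ light}).$$
For every $x\in\mathcal X$,
$$\sum_jf_j\sum_{a\text{ light}}x[j,a]\le2,\qquad\sum_jx[p_j]\frac{n_j\pi_j}{f_j}\le N.\tag{10}$$
Both follow by induction over subtrees.

- The first sum is at most $2f_j$ on the subtree of $j$. The heavy action yields at most $2f_j$, and a light action yields at most $f_j+2(f_j/2)$.
- The second sum is at most $\pi_jN_j/f_j$ on that subtree. Indeed, a light action has $2N_{j,a}\le N_j-n_j$, so every child satisfies $N_{j'}/f_{j'}\le(N_j-n_j)/f_j$.

Let $w_j=f_j\sqrt{NT}$, and prescribe $\lambda_j^t=w_j^2$ for $t\ge1$. Put $\beta_j^0=Mn_jf_j$ at childless points and $\beta_j^0=1$ elsewhere, with $M$ large.

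We claim that $b_j^1=-Mf_j+O(1)$, where $O(1)$ is bounded independently of $M$ and $l^1$. At a childless point this holds because $Q_j^0=Mf_j\mathbf 1$. At any other point, by induction, $g_j^1$ equals $-Mf_j+O(1)$ on the heavy action and is at least $-Mf_j/2-O(1)$ on the rest. For large $M$, $Q_j^1$ therefore equals $w_j$ on the heavy action and zero elsewhere, and the claim follows.

Apply (5) with $t_0=1$. The vector $Q_j^T-Q_j^1$ is at most $0$ on the heavy action and at most $w_j$ on light actions. For $t\ge2$, (4) gives $S_j^t\le2n_j\pi_j/w_j$. By (10), each of the two sums in (5) is at most $2\sqrt{NT}$. The first round adds at most 2.

### C.2 The Hard Tree

Let $m=\lfloor(n-1)/2\rfloor$, and take a chain of decision points $1,\dots,d$. Each has two *groups* of $m$ terminal actions, labeled $+$ and $-$, and one *continue* action leading to the next point. At point $d$ the continue action is terminal, and we call it the *anchor*. Continue actions always have loss zero.

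Let $\mu_j^\pm$ be the sequence-form masses of the two groups at $j$ under $x^t$. Put $\mu_j=\mu_j^++\mu_j^-$ and $\theta=1/(4d)$. With $\operatorname{sgn}0=1$, the adversary gives each action of group $\pm$ the loss
$$\tfrac12\big(\operatorname{sgn}(\mu_j-\theta)\pm\operatorname{sgn}(\mu_j^+-\mu_j^-)\big).$$
These losses are admissible. Let $x^*$ put mass $\theta/2$ on each group and $\frac34$ on the anchor. Then
$$\gamma^t:=\langle l^t,x^t-x^*\rangle=\tfrac12\sum_j\big(|\mu_j-\theta|+|\mu_j^+-\mu_j^-|\big).$$

Let $R$ be the largest regret over all prefixes of this sequence. Let $L^t$ be the cumulative loss, and let $L^t_{\min}\le0$ be its minimum over terminal actions. The regret at time $t$ is the sum of the two nonnegative quantities below, so
$$\sum_{\tau\le t}\gamma^\tau\le R,\qquad\langle L^t,x^*\rangle-L^t_{\min}\le R.\tag{11}$$

### C.3 Lower Bound for FD-FTRL

Take $d=J$, and consider an even round $t$ with $\gamma^t<1/64$. Let $L_j^\pm$ be the cumulative losses of the groups after $t-1$ rounds. Their difference is an odd integer.

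Put $\alpha_j=\sum_{\tau=0}^{t-1}b_j^\tau$ and $\alpha_{d+1}=0$. The vector $Z_j^{t-1}$ has entries $\alpha_j-L_j^\pm$ on the groups and $h_j:=\alpha_j-\alpha_{j+1}$ on the continue action.

Since $\sum_j|\mu_j-\theta|<1/32$, every continue action has mass $q_j>2/3$. Thus $h_j>0$ and
$$\mu_j^\pm=q_jm\,[\alpha_j-L_j^\pm]^+/h_j.\tag{12}$$
At most $d/4$ points have $|\mu_j-\theta|>\theta/2$. By (11), at most $d/4$ points have $\frac12(L_j^++L_j^-)-L_{\min}^{t-1}>16R$. Let $I$ be the set of remaining points, so $|I|\ge d/2$, and let $i=\min I$.

We have $\mu_i\le3/8$ and $\min\{L_i^+,L_i^-\}\le16R$. So (12) gives
$$\alpha_i-16R\le\tfrac9{16}h_i\le\tfrac9{16}\alpha_i,\qquad\text{and hence}\qquad\sum_{j\ge i}h_j=\alpha_i\le37R .$$
At least $d/4$ points of $I$ therefore have $h_j\le148R/d$. Consider such a point.

- If one group has mass zero, then $|\mu_j^+-\mu_j^-|=\mu_j\ge1/(8d)$.
- Otherwise, (12) gives $|\mu_j^+-\mu_j^-|\ge q_jm/h_j\ge md/(222R)$.

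Thus every even round has $\gamma^t\ge\min\{1/64,\ md^2/(1776R)\}$. By (11), $R\ge c\min\{T,J\sqrt{nT}\}$.

### C.4 Lower Bound for FD-OMD

First take $d=1$. The vector $Q^0$ is constant, so the actions of a group keep equal entries. For a group action $a$, (11) gives $-\frac43R\le L^t[a]\le8R$. Also,
$$Q^t[\text{anchor}]-Q^t[a]\le\big[Q^{t-1}[\text{anchor}]-Q^{t-1}[a]+l^t[a]\big]^+ .$$
The left side is therefore at most $\max_{0\le\tau\le t}(L^t[a]-L^\tau[a])\le10R$.

Suppose $\gamma^t<1/64$. Then the anchor has probability above $23/32$ and every other action has probability below $9/32$, so $\beta^{t-1}\le23R$. Both groups have positive mass.

If this happens in two consecutive rounds, the difference between the groups' entries of $Q$ changes by exactly 1 between them. In one of the two rounds its absolute value is at least $\frac12$, and that round has $\gamma\ge m/(92R)$. Hence
$$R\ge\lfloor T/2\rfloor\min\{1/64,\ m/(92R)\},$$
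so $R\ge c\min\{T,\sqrt{nT}\}$. This settles $J=1$.

For $J\ge2$, take a root with one action and $J-1$ children, each a copy of this decision point. Let $k=\min\{J-1,\lfloor T/2\rfloor\}$. Attack $k$ children in turn, for $\lfloor T/k\rfloor$ rounds each, giving zero loss elsewhere. Cut each attack at the prefix with the largest regret, and fill the rest of its block with zeros.

A child that has not been attacked has a constant vector $Q$, so the argument above applies in each block. The regrets of the children add up to at least $c\min\{T,\sqrt{knT}\}$, which is of order $\min\{T,\sqrt{JnT}\}$. ∎

## D Proof for Theorem 4.1

Let $P$ be the probability of continuing and $s$ the mean of $\sigma$. Let $\xi$ be the mean of $\sigma'$, which by symmetry is the same for all signals. The expected loss is $sF$, where
$$F=-\tfrac38+P(\xi-\tfrac12).$$
The quantity $F$ is affine in Player 1's sequence-form strategy, and some strategy has $F=0$. So the exploitability of the average strategies is at least $|\bar F|$, where $\bar F$ is the corresponding average of $F$.

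*The iteration.* At a point with two actions, (3) subtracts $(g[1]-g[2])/(2\beta)$ from the first probability and clips the result to $[0,1]$. The initial state is $(\xi,P,s)=(0,0,0)$. As long as the new value $\xi'$ exceeds $-1$, the 40 children send a total of $s/8+20\beta(\xi'-\xi)$ to the root. Hence
$$\xi'=\operatorname{clip}_{[-1,1]}\Big(\xi-\frac s{20\beta}\Big),\quad P'=\operatorname{clip}_{[0,1]}\Big(P-\frac s{4\beta}-10(\xi'-\xi)\Big),\quad s'=\operatorname{clip}_{[-1,1]}\Big(s+\frac{2F}\beta\Big).$$
Under alternation, one player uses the other's updated strategy.

*The limit system.* Let $\mathrm{Sk}$ be the Skorokhod reflection map on the relevant interval. On step functions it adds each increment and then clips. It is Lipschitz in the supremum norm [14]. With time measured in units of $\beta$ rounds, consider
$$\xi=\mathrm{Sk}\Big(\xi_0-\tfrac1{20}\!\int\!s\Big),\qquad P=\mathrm{Sk}\Big(P_0-\tfrac14\!\int\!s-10(\xi-\xi_0)\Big),\qquad s=\mathrm{Sk}\Big(s_0+2\!\int\!F\Big).\tag{13}$$
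The drift of $P$ is $s/4$ while $\xi$ moves freely, and $-s/4$ while $\xi$ is held at 1.

Starting from $(0,0,0)$, $P$ stays at 0 and $s$ reaches $-1$ at time $4/3$. The path then reaches $z^*=(\frac{39}{40},0,-1)$ before time 21. From $z^*$ it passes through six stages.

1. For time $\frac12$, $\xi$ rises to 1, with $F=-\frac38$.
2. For time 3, $\xi=1$ and $s=-1$. Here $P$ rises to $\frac34$, and $F$ rises linearly to 0.
3. For time $\pi/3$, $\xi=1$ and $s^2+16F^2=1$. The stage ends with $P=1$ and $s=-\sqrt3/2$.
4. For time $2\sqrt3$, $\xi=P=1$ and $F=\frac18$, and $s$ rises to 0.
5. For time $\pi\sqrt{10}$, $P=1$, $s\ge0$ and $s^2+40F^2=\frac58$. The stage ends with $s=0$ and $\xi=\frac34$.
6. Let $r$ be the integral of $|s|$ over this stage so far. Then $\xi=\frac34+\frac r{20}$ and $P=[1-\frac r4]^+$. For $r\le4$ we have $F=-\frac18-\frac{r+r^2}{80}$. So $s$ reaches $-1$ within time 4, at some $r\le2$, and stays there. The path returns to $z^*$ at $r=\frac92$.

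The period is less than 27. We have $\dot s=2F$ except while $s$ is held at $-1$. Over one period, $\int F$ therefore equals its integral over those times, during which $F\le0$. Stages 1 and 2 and the last half unit of stage 6 give
$$\int F\le-\tfrac3{16}-\tfrac9{16}-\tfrac3{16}=-\tfrac{15}{16}.$$
So the mean of $F$ over a period is strictly below $-1/30$.

*Discretization.* On the time interval $[0,30]$, and while $\xi>-1$, the step interpolation of the iterates satisfies (13) with errors $O(1/\beta)$ in the inputs. This is true for both update orders. By the Lipschitz property and Grönwall's inequality, iterates that start within $O(1/\beta)$ of $(0,0,0)$ or of $z^*$ stay within $O(1/\beta)$ of the corresponding path. In particular, $\xi>-1$ throughout.

These errors do not accumulate. Consider the window from time $\frac12$ before the path arrives at $z^*$ to time $\frac14$ after. For large $\beta$, the iterates in this window have $\xi<1$, $s\le-\frac12$ and $F\le-\frac14$. So $P$ and $s$ fall by $\Omega(1/\beta)$ per round until they equal exactly $0$ and $-1$, which takes $O(1)$ rounds. After that, $\xi$ rises by $1/(20\beta)$ per round. When it first reaches $\frac{39}{40}$, the state is within $1/(20\beta)$ of $z^*$, and the comparison restarts.

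The run thus consists of complete cycles, together with an initial and a final segment. Each piece has $O(\beta)$ rounds. For large $\beta$, the mean of $F$ on every complete cycle is at most $-1/30$. Uniform averaging gives
$$\bar F\le-\tfrac1{30}+O(\beta/T).$$
Linear averaging gives the same bound, because the averaging weights $t$ vary by $O(\beta)$ within a cycle. For $\beta_0$ large, $|\bar F|\ge1/40$. ∎
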